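# A SHORT PROOF OF STONE'S WINDOW SELECTION THEOREM FOR KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

Stone (1984) showed that least squares cross-validation, carried out over all windows in $\mathbb R_+^d$, is asymptotically optimal with probability one. His theorem concerns a symmetric, compactly supported, Hölder continuous kernel and a bounded density with bounded one-dimensional marginals. A short, self-contained proof is given under these assumptions. It rests on the fact that a single observation affects both the loss and the criterion through the error of the estimate formed without it. No bound for degenerate $U$-statistics is needed.

*Key words and phrases.* Kernel density estimate, cross-validation, asymptotic optimality, stability, moment inequality.

## 1. Introduction

Suppose that $X_1,X_2,\dots$ are drawn independently from a density $p$ on $\mathbb R^d$. For a kernel $K$ and a window $h=(h_1,\dots,h_d)\in\mathbb R_+^d=(0,\infty)^d$, put

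$$v_h=h_1\cdots h_d,\qquad K_h(x)=v_h^{-1}K(x/h),\qquad p_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$

Products and quotients of vectors are taken coordinatewise. With $\|\cdot\|$ the norm of $L^2(\mathbb R^d)$, the loss of the estimate $p_{nh}$ is $L_{nh}=\|p_{nh}-p\|^2$. Least squares cross-validation, due to Rudemo (1982) and Bowman (1984), selects the window by minimizing an estimate of $L_{nh}-\|p\|^2$. The version considered here is

$$M_{nh}=\|p_{nh}\|^2-\frac2{n^2}\sum_{i\ne j}K_h(X_i-X_j),$$

the sum being over ordered pairs. Hall (1983) obtained asymptotic optimality for smooth densities and a restricted range of windows. Stone (1984) obtained it over all of $\mathbb R_+^d$, assuming of $p$ only that it and its one-dimensional marginals are bounded.

Stone splits the random errors into linear terms and degenerate quadratic terms. He handles the former by Bernstein's inequality, and the latter by Poissonization, moments of multiple Poisson integrals and a return to fixed sample size. The later treatments known to me keep this splitting and change the tools. Under various conditions, Marron and Härdle (1986) and Hall and Marron (1987) bound high moments of the separate terms. Nolan and Pollard (1987) develop maximal inequalities for $U$-processes, and Dalelane (2005) combines a wavelet expansion with an exponential inequality for $U$-statistics. The most direct route of this kind appears to be that of Lerasle, Magalhães and Reynaud-Bouret (2016). They treat finite families of kernels by quoting Bernstein's inequality and the much deeper inequality for degenerate $U$-statistics of Giné, Latała and Zinn (2000) and Houdré and Reynaud-Bouret (2003).

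The aim here is to prove Stone's theorem without the splitting. Let

$$e_i(x)=\frac1n\sum_{j\ne i}K_h(x-X_j)-p(x)$$

be the error of the estimate when its $i$th summand is deleted. For symmetric $K$,

$$L_{nh}=\|e_i\|^2+\frac2n(K_h*e_i)(X_i)+\frac{\|K_h\|^2}{n^2},\tag{1}$$

and only the middle term involves $X_i$. If $p$ is bounded and the expected loss is of order $J$, that term has mean square $O(J/n^2)$. The $n$ observations together therefore give the loss a variance $O(J/n)$. This is small compared with $J^2$, because $nJ$ grows at least like a power of $n$. The same holds for the criterion, once a term free of $h$ has been added to it. The proof consists of making this calculation with $q$th moments in place of variances and then taking a union bound.

Section 2 states the theorem and Section 3 derives it from one moment bound. Section 3 also supplies the passage from a finite set of windows to $\mathbb R_+^d$, which Stone only sketches. The moment bound is proved in Section 4, which takes the place of Stone's Lemmas 2–8. The only concentration inequality used is proved there from Taylor's formula.

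## 2. Statement of the main result

Throughout, $K$ has compact support, $\int K=1$, $K(-x)=K(x)$, and $K$ is Hölder continuous with some exponent $\beta$, which may be taken in $(0,1]$. The kernel may take negative values.

**THEOREM 1.** *Let $p$ be bounded and have bounded one-dimensional marginals. There is a $\gamma>0$, depending only on $K$, for which the following holds with probability one. For all large $n$, both $L_{nh}$ and $M_{nh}$ attain their minima over $h\in\mathbb R_+^d$, and for every choice of minimizers $\hat h_n$ of $M_{nh}$,*

$$\frac{L_{n\hat h_n}}{\min_hL_{nh}}=1+O(n^{-\gamma}).$$

In particular the ratio tends to one, which is Theorem 1 of Stone (1984). Stone also assumes that $\int K^2<2K(0)$, so that the minima exist for every $n$. That assumption is not needed here, since their existence for large $n$ is part of the conclusion. No effort is made to optimize $\gamma$.

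Several ingredients of Section 3 come from Stone's paper, although all are proved below. They are the comparison quantity $J_{nh}$, the recentering of the criterion, the Fourier lower bound on the bias, the use of a grid of polynomial size, and the observation that a very small coordinate of $h$ makes the double sum in $M_{nh}$ vanish.

The general ideas behind Section 4 are also known. Cross-validation has been studied through the effect of deleting one observation by Devroye and Wagner (1979), Bousquet and Elisseeff (2002), and Avelin and Viitasaari (2022), the last of whom include kernel density estimates among their examples. Bounded differences were applied to the norm of the error of a kernel estimate by Devroye (1991). The contribution of this note is to show that, through (1) and a companion identity for the criterion, such elementary estimates give the whole theorem.

## 3. Proof of Theorem 1

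The letters $c$ and $C$ denote positive constants that depend only on $K$ and $p$ and may change from line to line; $C_q$ may depend on $q$ as well. Set $p_h=K_h*p=Ep_{nh}$ and $b_h=p_h-p$, and define

$$J_{nh}=\|b_h\|^2+\frac{\|K_h\|^2}{n}=\|b_h\|^2+\frac{\|K\|^2}{nv_h},\qquad M^*_{nh}=M_{nh}+\frac2n\sum_{i=1}^np(X_i)-\|p\|^2 .$$

The criteria $M^*_{nh}$ and $M_{nh}$ have the same minimizers. The following bounds are immediate and will be used repeatedly:

$$\int|K_h|\le C,\qquad \sup|p_h|\le C,\qquad \sup|K_h|\le C/v_h\le CnJ_{nh}.\tag{2}$$

**LEMMA 1.** *There is a $\gamma\in(0,1/4]$, depending only on $K$, such that $nJ_{nh}\ge cn^{4\gamma}$ for all $n\ge1$ and $h\in\mathbb R_+^d$.*

PROOF. Write $\phi$ and $\rho$ for the Fourier transforms of $K$ and $p$, normalized so that $\phi(0)=\rho(0)=1$. By symmetry, $\phi$ is real on $\mathbb R^d$. Choose $\eta>0$ with $|\rho|\ge1/2$ on $[0,\eta]^d$. Plancherel's identity gives

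$$\|b_h\|^2\ge c\int_{[0,\eta]^d}(1-\phi(ht))^2\,dt .$$

By the Riemann–Lebesgue lemma there is an $A>0$ such that $|\phi(s)|\le1/2$ for $|s|\ge A\eta/2$. If some coordinate of $h$ exceeds $A$, the integrand is at least $1/4$ on half of the cube, so $\|b_h\|^2\ge c$.

Otherwise every coordinate of $h$ lies between $A^{1-d}v_h$ and $A$, and the substitution $s=ht$ yields

$$\|b_h\|^2\ge \frac{c}{v_h}\,G(\eta A^{1-d}v_h),\qquad\text{where}\quad G(r)=\int_{[0,r]^d}(1-\phi)^2=r^d\int_{[0,1]^d}(1-\phi(rs))^2\,ds .$$

Since $K$ has compact support, $\phi$ is entire, and so the last expression is an entire function of $r$. On $[0,\infty)$ it is nondecreasing and not identically zero. Hence $G(r)>0$ for $r>0$, and $G$ has a zero of some finite order $m\ge1$ at the origin. Thus $G(r)\ge cr^m$ on $[0,\eta A]$.

In both cases $\|b_h\|^2\ge c\min(1,v_h^{m-1})$. If $v_h\ge n^{-1/m}$, it follows that $n\|b_h\|^2\ge cn^{1/m}$. If $v_h<n^{-1/m}$, then $\|K\|^2/v_h\ge cn^{1/m}$. Take $\gamma=1/(4m)$. ∎

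The relative error to be controlled is

$$R_{nh}=\frac{|L_{nh}-J_{nh}|+|L_{nh}-M^*_{nh}|}{J_{nh}} .$$

The next lemma is proved in Section 4.

**LEMMA 2.** *For every even integer $q\ge2$, all $n\geq 1$ and all $h\in\mathbb R_+^d$,*

$$ER_{nh}^q\le C_q\,n^{1-2\gamma q}.$$

Let $B_n=[n^{-4},n^{4d}]^d$. The next two lemmas deal with the windows inside and outside this cube.

**LEMMA 3.** *The functions $L_{nh}$ and $M^*_{nh}$ are continuous in $h$, and with probability one $\sup_{h\in B_n}R_{nh}=O(n^{-\gamma})$.*

PROOF. Let $g$ and $h$ be windows such that each coordinate of $u=g/h$ is within $\varepsilon\le1/2$ of one. With $y=x/g$,

$$v_g\,(K_h(x)-K_g(x))=u_1\cdots u_d\,K(uy)-K(y).$$

The right side vanishes for $y$ outside a fixed bounded set. Hölder continuity and (2) therefore give $\sup|K_h-K_g|\le C\varepsilon^\beta/v_g\le C\varepsilon^\beta nJ_{ng}$.

Now apply the inequality

$$\big|\,\|f\|^2-\|\tilde f\|^2\big|\le\sup|f-\tilde f|\int(|f|+|\tilde f|)$$

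with $f$ equal to $p_{nh}-p$, $p_{nh}$, $b_h$ and $K_h$ in turn, and with $\tilde f$ the corresponding function for $g$. In each case the integral is at most $C$ and the supremum is at most $\sup|K_h-K_g|$. Comparing the double sums in the criterion term by term as well, we obtain

$$|L_{nh}-L_{ng}|+|M^*_{nh}-M^*_{ng}|+|J_{nh}-J_{ng}|\le C\varepsilon^\beta nJ_{ng}.\tag{3}$$

This proves continuity.

Take $\varepsilon=n^{-2/\beta}$. For large $n$, (3) gives $R_{nh}\le2R_{ng}+C/n$. A grid $H_n\subset B_n$ of spacing $n^{-4}\varepsilon$ contains a suitable $g$ for every $h\in B_n$, and it has at most $Cn^a$ points, where $a=d(4d+4+2/\beta)$. By Lemma 2 and Markov's inequality,

$$\Pr\Big(\max_{g\in H_n}R_{ng}>n^{-\gamma}\Big)\le C_q\,n^{a+1-\gamma q}.$$

For $q$ large this is summable in $n$, and the Borel–Cantelli lemma completes the proof. ∎

**LEMMA 4.** *With probability one,*

$$\liminf_n\ \inf_{h\notin B_n}\min(L_{nh},M^*_{nh})\ge\|p\|^2 .$$

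PROOF. The difference $M^*_{nh}-M_{nh}$ is free of $h$ and tends to $\|p\|^2$ by the strong law of large numbers. So it suffices to show that, with probability one, for all large $n$ and all $h\notin B_n$,

$$L_{nh}\ge\|p\|^2-C/n\qquad\text{and}\qquad M_{nh}\ge-C/n.\tag{4}$$

If every coordinate of $h$ is at least $n^{-4}$, then one of them exceeds $n^{4d}$, so $v_h\ge n^4$ and $\sup|K_h|\le Cn^{-4}$. Then (4) follows from $L_{nh}\ge\|p\|^2-2\int p_{nh}p$ and the definition of $M_{nh}$.

Suppose instead that $h_k<n^{-4}$ for some $k$. If $K$ is supported in $[-\lambda,\lambda]^d$, then $K_h(x)=0$ unless $|x_k|\le\lambda n^{-4}$. Hence $p_{nh}$ vanishes outside a union $T$ of $n$ slabs of width $2\lambda n^{-4}$ perpendicular to the $k$th axis. Since the marginals are bounded, any such slab has probability at most $Cn^{-4}$ under $p$. Thus

$$L_{nh}\ge\|p\|^2-\int_Tp^2\ge\|p\|^2-Cn^{-3}.$$

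For the same reason, the event that two of $X_1,\dots,X_n$ differ by at most $\lambda n^{-4}$ in some coordinate has probability at most $Cn^{-2}$. This event does not involve $h$, and with probability one it occurs for only finitely many $n$. When it fails, the double sum vanishes and $M_{nh}=\|p_{nh}\|^2\ge0$. ∎

To finish the proof of Theorem 1, fix an outcome for which the conclusions of Lemmas 3 and 4 hold. Consider the window $h\in B_n$ whose coordinates all equal $n^{-1/(2d)}$. Along this sequence $nv_h\to\infty$, and by continuity of translation in $L^2$,

$$\|b_h\|\le\int|K(y)|\,\|p(\cdot-hy)-p\|\,dy\to0 .$$

So $J_{nh}\to0$, and by Lemma 3 both $L_{nh}$ and $M^*_{nh}$ tend to zero. Since $\|p\|>0$, Lemma 4 and continuity show that, for large $n$, both functions attain their minima over $\mathbb R_+^d$, and do so only in the compact set $B_n$.

Put $r_n=\sup_{h\in B_n}R_{nh}$, and let $n$ be so large that also $r_n<1$. On $B_n$, both $L_{nh}$ and $M^*_{nh}$ lie between $(1-r_n)J_{nh}$ and $(1+r_n)J_{nh}$. Set $\theta_n=(1+r_n)/(1-r_n)$ and let $\bar h_n$ minimize $L_{nh}$. Then

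$$0<L_{n\bar h_n}\le L_{n\hat h_n}\le\theta_nM^*_{n\hat h_n}\le\theta_nM^*_{n\bar h_n}\le\theta_n^2L_{n\bar h_n}.$$

Since $\theta_n^2=1+O(n^{-\gamma})$, the theorem follows. ∎

## 4. Proof of Lemma 2

Fix an even integer $q\ge2$ and write $N_q(Y)=(EY^q)^{1/q}$. Let $E_i$ denote integration over $X_i$ with the other observations held fixed.

The next lemma is a weak form of the inequality of Rosenthal (1970) and Burkholder (1973), applied to a Doob martingale. For $q=2$ it is, apart from the constant, the inequality of Efron and Stein (1981). See Boucheron, Bousquet, Lugosi and Massart (2005) for sharper results of this type. The weak form has a short direct proof.

**LEMMA 5.** *Let $Z,\Delta_1,\dots,\Delta_n$ be bounded Borel functions of $X_1,\dots,X_n$. Suppose that, for each $i$, the difference $Z-\Delta_i$ does not depend on $X_i$, and that*

$$N_q\big((E_i\Delta_i^2)^{1/2}\big)\le\sigma,\qquad N_q(\Delta_i)\le\tau .$$

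*Then*

$$N_q(Z)\le|EZ|+C_q\,(n^{1/2}\sigma+n^{1/q}\tau).$$

*In particular, if $|\Delta_i|\le\tau$ for all $i$, then $N_q(Z)\le|EZ|+C_q\,n^{1/2}\tau$.*

PROOF. Let $S_i=E(Z-EZ\mid X_1,\dots,X_i)$ and $s=N_q(S_n)$, so that $S_0=0$ and $N_q(S_i)\le s$. By independence,

$$D_i=S_i-S_{i-1}=E(\Delta_i-E_i\Delta_i\mid X_1,\dots,X_i).$$

The inequalities of Jensen and Hölder give $N_q(D_i)\le2\tau$ and

$$E(S_{i-1}^{q-2}D_i^2)\le E\big(S_{i-1}^{q-2}(\Delta_i-E_i\Delta_i)^2\big)\le E(S_{i-1}^{q-2}E_i\Delta_i^2)\le s^{q-2}\sigma^2 .$$

By Taylor's formula, for real $x$ and $y$,

$$(x+y)^q-x^q\le qx^{q-1}y+C_q(x^{q-2}y^2+y^q).$$

Put $x=S_{i-1}$ and $y=D_i$, take expectations and sum over $i$. Since $E(S_{i-1}^{q-1}D_i)=0$, the result is

$$s^q\le C_q\,n\,(s^{q-2}\sigma^2+\tau^q).$$

Hence either $s^2\le2C_qn\sigma^2$ or $s^q\le2C_qn\tau^q$, which gives the first assertion. For the second, take $\sigma=\tau$. ∎

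Now fix $n$ and $h$, and write $L$, $M^*$ and $J$ without subscripts. Lemma 5 will be applied to $Z=L-J$ and to $Z=L-M^*$, both of which are bounded functions of the sample.

*The means.* By the symmetry of $K$, $\int p_{nh}p=n^{-1}\sum_ip_h(X_i)$. Therefore

$$L-M^*=\frac2{n^2}\sum_{i\ne j}K_h(X_i-X_j)-\frac2n\sum_i(p_h+p)(X_i)+2\|p\|^2,\tag{5}$$

which has mean $-(2/n)\int p_hp$. The decomposition into squared bias and variance gives $EL=J-\|p_h\|^2/n$. So $|EZ|\le C/n$ for both choices of $Z$.

*The effect of one observation.* The terms of (5) that contain $X_i$ add up to $(2/n)(2e_i-b_h)(X_i)$. By this and (1), we may take

$$\Delta_i=\frac2nf_i(X_i),\qquad f_i=\begin{cases}K_h*e_i&\text{if }Z=L-J,\\ 2e_i-b_h&\text{if }Z=L-M^*.\end{cases}$$

The random function $f_i$ is independent of $X_i$, and $p$ is bounded. Hence

$$(E_i\Delta_i^2)^{1/2}\le\frac Cn\|f_i\|,\qquad N_q(\Delta_i)\le\frac2n\sup_xN_q(f_i(x)).\tag{6}$$

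*The size of $f_i$.* Deleting one summand from $e_i$ changes $\|e_i\|$ by at most $\|K_h\|/n\le(J/n)^{1/2}$. It changes $e_i(x)$ by at most $\sup|K_h|/n\le CJ$. Moreover,

$$E\|e_i\|\le(EL)^{1/2}+\|K_h\|/n\le2J^{1/2},\qquad|Ee_i(x)|\le C .$$

The last assertion of Lemma 5, applied to $\|e_i\|$ and to $e_i(x)$, now gives

$$N_q(\|e_i\|)\le C_qJ^{1/2},\qquad\sup_xN_q(e_i(x))\le C_q(1+n^{1/2}J).\tag{7}$$

Both bounds remain true with $f_i$ in place of $e_i$. For $K_h*e_i$ this follows from Minkowski's integral inequality, because $\int|K_h|\le C$. For $2e_i-b_h$ it follows from $\|b_h\|\le J^{1/2}$ and $\sup|b_h|\le C$.

By (6), then, Lemma 5 applies to $Z$ with $\sigma=C_qJ^{1/2}/n$ and $\tau=C_q(n^{-1}+n^{-1/2}J)$. Dividing by $J$ and using Lemma 1, we get

$$\frac{N_q(Z)}J\le C_q\,n^{1/q}\big((nJ)^{-1/2}+(nJ)^{-1}+n^{-1/2}\big)\le C_q\,n^{1/q-2\gamma}.$$

Adding the bounds for the two choices of $Z$ gives $N_q(R_{nh})\le C_q\,n^{1/q-2\gamma}$, which is Lemma 2. ∎
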